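# Universality of a single Fermi–Dirac neuron with one clean qubit, and its cost in temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fermi–Dirac neuron is an observable $\tanh(H/T)$, where $H$ is a $k$-local Hamiltonian, normalized here so that $\|H\|\le1$. We study what one such neuron can represent without a supply of clean qubits. At sufficiently low temperature it is universal. With one clean qubit and maximally mixed ancillas, it reproduces any observable of norm at most one, on all input states, to error $\varepsilon$. The locality is $k=O(\log(1/\varepsilon))$, whatever the observable and the number of qubits. If the target is a $\pm1$-valued observable implemented by $s$ gates without workspace, then for fixed $\varepsilon$ it suffices to use $\tilde O(s)$ ancillas and $\ln(1/T)=\tilde O(s)$. Conversely, every neuron is close, in normalized Hilbert–Schmidt norm and to any fixed accuracy, to an observable of locality $O(k^2\log^2(2+1/T))$. For parity on $n$ bits the two results match: at fixed error and sufficiently large constant locality, the required temperature is $\exp(-\tilde\Theta(\sqrt n))$. At inverse polynomial temperature, constant locality, and constant accuracy, single-qubit measurements and quasi-polynomial classical computation match the best neuron on every ensemble whose average state is at most a constant times the maximally mixed state.

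## I. Introduction

### A. Background and motivation

He, Liu, and Wilde [1, 2], building on [3], quantized the classical neuron by applying an activation function to a local Hamiltonian. Their main example is the activation observable $g_T(H)$, where
$$g_T(x):=\tanh(x/T).$$
They gave algorithms for evaluating and training this model, and they proved that estimating $\operatorname{Tr}[g_T(H)\rho]$ is BQP-complete at inverse polynomial temperature. They asked which observables a few neurons can capture, and how the answer depends on $T$.

Their hardness theorem does not settle these questions. It uses a pure input state in which every qubit of a Feynman–Kitaev construction is initialized, so it concerns an exponentially small part of the Hilbert space. A learning model is instead judged on an ensemble of inputs, such as the Haar-random validation states of [1]. It is therefore natural to ask what a neuron can do on most of its Hilbert space.

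For classical neurons, this line of inquiry goes back to Minsky and Papert [4], and the answer is restrictive. The sign of a degree-$k$ polynomial agrees with parity on at most a fraction $1/2+O(k/\sqrt n)$ of the $n$-bit strings [5]. Its average sensitivity is at most $8k\sqrt n$ [6]. Lowering the temperature does not help.

We show that, for quantized neurons, limitations of this type survive with a loss of only $\log(1/T)$. Once $\log(1/T)$ is large enough, a neuron of bounded locality becomes universal.

### B. Neurons on typical inputs

Let $\tau$ be the normalized trace, $\|A\|_2:=\tau(A^\dagger A)^{1/2}$, and $\|A\|$ the operator norm. We write $\pi_{\rm mix}$ for a maximally mixed state. The weight $|P|$ of a Pauli string $P$ is its number of nonidentity factors. An operator is *$k$-local* if it is a linear combination of strings of weight at most $k$. No geometry or bound on the interaction degree is assumed.

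An ensemble of states is *$C$-flat* if $\mathbb E[\rho]\le C\pi_{\rm mix}$. For Hermitian $A$, flatness gives
$$\mathbb E\big[(\operatorname{Tr}[A\rho])^2\big]\le \mathbb E\operatorname{Tr}[A^2\rho]\le C\|A\|_2^2. \tag{1}$$
Haar-random states are 1-flat. So is a uniformly random element of any orthonormal basis, however entangled. Appending one clean qubit doubles $C$.

A *reflection* is an observable $O$ with $O^2=I$. Circuits consist of single-qubit gates and CNOT gates. A circuit $U$ with $a$ workspace qubits *implements $O$ to accuracy $\delta$* if
$$\|\langle0^a|U|0^a\rangle-O\|\le\delta .$$
For example, $V^\dagger Z_1V$ is implemented exactly, with $a=0$, for any circuit $V$. If $F:\{0,1\}^n\to\{\pm1\}$ has polynomial-size bounded-error quantum circuits, then computing and uncomputing implements $\sum_xF(x)|x\rangle\langle x|$ to any fixed accuracy with polynomially many gates and workspace qubits.

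### C. Summary of contributions

Our main result, Theorem 1, constructs for every reflection $O$ a Hamiltonian of locality $O(\log(1/\varepsilon))$ such that
$$g_T(H)\approx Z\otimes O\otimes I$$
on a fraction $1-\varepsilon$ of the Hilbert space, for all sufficiently small $T$. The number of ancillas is nearly linear in the circuit size. This locality is optimal up to a constant factor (Proposition 1).

Theorem 2 is a converse. For every $k$-local $H$ with $\|H\|\le1$, the Pauli coefficients $f_P$ of $g_T(H)$ satisfy
$$\sum_P\sqrt{|P|}\,f_P^2=O\big(k\log(2+1/T)\big).$$
Polynomial approximation of $g_T$ would only give locality of order $k/T$, so this is an exponential improvement in $T$. Corollary 2 shows that the new dependence is nearly optimal. Theorem 3 turns the bound into a classical learning algorithm for flat ensembles.

Theorem 1 concerns representation and does not give a speedup. Its couplings are finely tuned, and its temperatures are generally too low for the algorithms of [1], whose cost is polynomial in $1/T$. Theorem 2 shows that such temperatures cannot in general be avoided.

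### D. Paper organization

Section II states the universality theorem and explains the construction. Section III gives the converse and its consequences. Section IV discusses earlier work, and Section V concludes. The appendices contain the longer proofs.

## II. Universality with one clean qubit

### A. Universality theorem

The Hamiltonian below acts on a control qubit, $n$ data qubits, and ancillas, in that order. All implied constants and polynomials are absolute.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$. Let $O$ be a reflection on $n$ qubits, implemented to accuracy $\varepsilon/16$ by a circuit with $s\ge2$ gates and $a\ge0$ workspace qubits. Then there are a $k$-local Hamiltonian $H$ with $\|H\|=1$ and $k=O(\log(1/\varepsilon))$, a projector $E$ on the ancillas with $\tau(E)\ge1-\varepsilon$, and a temperature $T_0>0$ such that*
$$\big\|\big(g_T(H)-Z\otimes O\otimes I\big)E\big\|\le\varepsilon\qquad\text{for all }T\in(0,T_0]. \tag{2}$$
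*The number of ancillas is at most $(s+a)\operatorname{poly}(\log(s+a),1/\varepsilon)$, and*
$$\ln(1/T_0)\le4^a\,s\operatorname{poly}(\log s,1/\varepsilon).$$

*Proof.* See Appendix A. ∎

The difference in (2) has norm at most two. Splitting the ancilla space into $E$ and $I-E$ therefore gives
$$\|g_T(H)-Z\otimes O\otimes I\|_2^2\le5\varepsilon \tag{3}$$
and, for every state $\rho$ of the data qubits,
$$\Big|\operatorname{Tr}\big[g_T(H)\,(|0\rangle\langle0|\otimes\rho\otimes\pi_{\rm mix})\big]-\operatorname{Tr}[O\rho]\Big|\le3\varepsilon. \tag{4}$$
The neuron needs only one clean qubit, even when the circuit needs many.

**Corollary 1.** *For every Hermitian $O$ with $\|O\|\le1$ and every $\varepsilon\in(0,1/2]$, there are an $O(\log(1/\varepsilon))$-local $H$ and a temperature $T>0$ for which the left side of (4) is at most $\varepsilon$ for all $\rho$.*

*Proof.* Let $J\ge4/\varepsilon$ be a power of two. For $j=1,\dots,J$, put $O_j:=\operatorname{sgn}(O+1-(2j-1)/J)$, with $\operatorname{sgn}(0):=1$. The average of the $O_j$ is within $2/J$ of $O$. Some circuit implements the reflection $\sum_jO_j\otimes|j\rangle\langle j|$ exactly. Apply (4) to it with error parameter $\varepsilon/6$, taking the index register maximally mixed. ∎

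### B. Idea of the construction

The polar factor of an invertible operator $Q$ is $\operatorname{pol}(Q):=Q(Q^\dagger Q)^{-1/2}$. It satisfies
$$\operatorname{sgn}\begin{pmatrix}0&Q\\Q^\dagger&0\end{pmatrix}=\begin{pmatrix}0&\operatorname{pol}(Q)\\\operatorname{pol}(Q)^\dagger&0\end{pmatrix}. \tag{5}$$
So it suffices to find a local $Q$ whose polar factor is close to $O\otimes I$ on most of the space. We alternate two steps.

The first step stores a computation of length $m$ in a matrix indexed by a binary clock. The answer initially appears at only one clock value. We attach a long chain with rapidly decreasing couplings, which copies the polar factor of the answer to almost all clock values. The resulting operator has locality logarithmic in $m$.

The second step computes this operator exactly by a program of length polylogarithmic in $m$. The entries of the matrix are stored in one 2-local operator, which we call the library, and nested commutators retrieve the entry that the clock points to. The retrieval is an operator identity, so it works whatever the state of the ancillas.

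Each round shortens the program from $m$ to polylogarithmic in $m$, and the library remains 2-local. The fractions of the space lost in successive rounds have a small sum. We stop when the length depends only on $\varepsilon$.

### C. Optimality of the locality

**Proposition 1.** *Let $H$ be $k$-local, let $P$ be a Pauli string with $|P|>k$, and let $T>0$. If $\|g_T(H)-P\|_2\le\delta<1$, then $2\delta\,3^k\ge1$.*

*Proof.* See Appendix B.2. ∎

By (3), taking $O=Z^{\otimes n}$ with $n$ large shows that Theorem 1 requires $k=\Omega(\log(1/\varepsilon))$ as $\varepsilon\to0$.

## III. The cost in temperature

### A. Logarithmic bound on the Pauli weight

Define $\lambda_T:=3+\ln(1+1/T)$.

**Theorem 2.** *Let $H$ be a $k$-local Hamiltonian on any number of qubits, with $\|H\|\le1$. Let $T>0$, and write $g_T(H)=\sum_Pf_PP$. Then*
$$\sum_P\sqrt{|P|}\,f_P^2\le3k\lambda_T,\qquad\max_P\sqrt{|P|}\,|f_P|\le3k\lambda_T. \tag{6}$$

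*Proof.* See Appendix B.1. ∎

In particular,
$$\sum_{|P|>d}f_P^2\le3k\lambda_T/\sqrt d. \tag{7}$$

The reason is as follows. Multiplication by $H$ changes the Pauli weight by at most $k$, so its commutator with a cutoff on the weight has small rank. Passing to a resolvent preserves this rank, however close the pole is to the real axis. In the Matsubara expansion of $g_T$, the $j$th pole then contributes $O(1/j)$, and only the first $O(1/T)$ poles matter.

### B. The temperature needed for parity

**Corollary 2.** *Let $\varepsilon\in(0,1/2]$ and $n\ge2$. There is an $O(\log(1/\varepsilon))$-local $H$ with $\|H\|=1$ such that*
$$\|g_T(H)-Z^{\otimes(n+1)}\otimes I\|_2^2\le\varepsilon, \tag{8}$$
*where both $\ln(1/T)$ and the number of ancillas are at most $\sqrt n\operatorname{poly}(\log n,1/\varepsilon)$. Conversely, if a $k$-local $H$ with $\|H\|\le1$ satisfies (8), with any number of ancillas, then $\lambda_T\ge\sqrt n/(11k)$.*

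*Proof.* See Appendix B.3. ∎

Thus, for a sufficiently large constant $k$, both bounds in (6) are optimal up to a power of $\log\lambda_T$.

The corollary also separates the two kinds of neurons on classical data, where the experiments of [1] indicated no gain. On a uniformly random string $z$, the sign of $\langle z|g_T(H)|z\rangle$ equals the parity of the first $n+1$ bits with probability at least $1-\varepsilon$. For fixed $\varepsilon<1/2$, a classical neuron needs order $\Omega(\sqrt n)$ to do this [5].

### C. Classical learning on flat ensembles

Suppose that examples $(\rho,y)$ are drawn independently, where $\rho$ is an $n$-qubit state and $y\in[-1,1]$. The learner receives $y$ and two copies of $\rho$.

**Algorithm 1.** Given a degree $d$ and an accuracy $\alpha$, set $R:=3^d(4n)^{d/2}$ and $J:=\lceil64R^4/\alpha^2\rceil$. Initialize $\theta=(\theta_P)_{|P|\le d}$ to zero.

1. Draw an example, and measure each qubit of the first copy in a uniformly random Pauli basis.
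2. For $|P|\le d$, let $x_P$ be $3^{|P|}$ times the product of the outcomes on the support of $P$ if the bases there match $P$, and zero otherwise. Obtain $x'$ from the second copy in the same way.
3. Subtract $2(\theta\cdot x-y)x'/(4R^2\sqrt J)$ from $\theta$, and project onto the Euclidean unit ball.
4. Perform Steps 1–3 a total of $J$ times. Output $h:=\sum_P\bar\theta_PP$, where $\bar\theta$ is the average iterate.

**Theorem 3.** *Suppose that the ensemble of states is $C$-flat. Let $k\ge1$, $T>0$, $\alpha\in(0,1)$, and $d:=\lceil(300Ck\lambda_T/\alpha^2)^2\rceil$. Algorithm 1 uses $(2n)^{O(d)}$ examples and arithmetic operations, and*
$$\mathbb E\big[(\operatorname{Tr}[h\rho]-y)^2\big]\le\inf_H\mathbb E\big[(\operatorname{Tr}[g_T(H)\rho]-y)^2\big]+\alpha .$$
*The infimum is over $k$-local $H$ with $\|H\|\le1$, and the expectation on the left includes the training.*

*Proof.* See Appendix B.4. ∎

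On a new state, the same measurements estimate $\operatorname{Tr}[h\rho]$ with standard deviation at most $\alpha$ from $\lceil R^2/\alpha^2\rceil$ copies. For constant $C$, $k$, and $\alpha$, and for $T\ge1/\operatorname{poly}(n)$, all costs are $n^{O(\log^2n)}$. This rules out an exponential prediction advantage in that regime. It says nothing about inverse polynomial accuracy or about ensembles that are far from flat.

## IV. Connections with earlier work

Circuit-to-Hamiltonian constructions [7] and universal Hamiltonians [8, 9] place the simulated system in a small low-energy subspace. Theorem 1 instead controls most of the Hilbert space. Its input state is that of the one-clean-qubit model [10]. A binary clock for that model appears in [11], with logarithmic locality and an inverse polynomial signal. Here the locality is constant and the signal is nearly perfect, at the price of a low temperature.

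Several ingredients are borrowed. Bounded-width programs come from [12, 13], and their conversion to matrices is the standard linearization of [14]. The chain of decreasing couplings is an operator-valued version of the rainbow chain [15]. The stability of polar factors under multiplicative perturbations was studied in [16], and we prove the version that we need. Our contribution is to use the chain to recover the space lost to a clock, and to combine this with a compression step that can be iterated.

Dimension counting with the filtration by degree goes back to [17, 5]. The closest classical relatives of Theorem 2 are the sensitivity bound of [6] and Grebennikov's bound on the total influence of rational functions of bounded degree [18]. The fact that rational functions preserve low-rank commutators is familiar from the theory of displacement structure [19].

Algorithm 1 combines low-degree learning [20] with classical shadows [21]. Huang, Chen, and Preskill [22] learn arbitrary bounded observables when the ensemble is invariant under single-qubit Clifford gates, a symmetry that itself suppresses strings of high weight. Flatness does not suppress them, which is why Theorem 3 needs Theorem 2.

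## V. Conclusion

A single Fermi–Dirac neuron with one clean qubit and maximally mixed ancillas is a universal approximator, with locality determined by the accuracy alone. On typical inputs, however, its effective locality grows only as $k^2\log^2(1/T)$, and parity nearly attains this growth.

Three questions remain. Can the clean control qubit be removed for a broad class of targets? Can the factor $4^a$ in Theorem 1 be replaced by a polynomial in $a$? Finally, on flat ensembles at inverse polynomial accuracy, where Theorem 3 gives no useful bound, do these neurons have a provable exponential learning advantage?

## Appendix A: Proof of Theorem 1 (universality)

### 1. Copying a polar factor along a chain

**Lemma 1.** *Let $\Lambda$ be an invertible operator on a finite-dimensional space $\mathcal K$. Let $u:\mathcal K\to\mathcal H$ and $v:\mathcal H\to\mathcal K$ be contractions such that $A:=u\Lambda^{-1}v$ is invertible. Suppose that $B\ge2$ bounds the norms of $\Lambda^{\pm1}$ and $A^{\pm1}$. For $D\ge1$ and $\delta\in(0,1/2]$, put $\eta:=(\delta/(BD))^4$, and define on $\mathcal K\oplus\mathcal H^{\oplus D}$*
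$$Q:=\begin{pmatrix}\Lambda&-\eta v&&\\ \eta u&0&-\eta^3&\\&\eta^3&0&-\eta^5\\&&\eta^5&\ddots\end{pmatrix}.$$
*Then $\|Q\|\le4B$ and $\|Q^{-1}\|\le4B\eta^{-2D}$. With $V:=\operatorname{pol}(A)$,*
$$\big\|\operatorname{pol}(Q)-\operatorname{pol}(\Lambda)\oplus V\oplus V^\dagger\oplus V\oplus\cdots\big\|\le\delta .$$

*Proof.* Block Gaussian elimination gives $Q=(I+F)\Delta(I+F')$, where
$$\Delta=\Lambda\oplus\eta^2A\oplus\eta^4A^{-1}\oplus\eta^6A\oplus\cdots .$$
Here $F$ is block subdiagonal, with blocks $\eta u\Lambda^{-1},\eta A^{-1},\eta A,\dots$. Similarly, $F'$ is block superdiagonal, with blocks $-\eta\Lambda^{-1}v,-\eta A^{-1},-\eta A,\dots$. Thus $\|F\|,\|F'\|\le\eta B\le1/2$. The singular values of both $\Delta$ and $Q$ therefore lie in $[\mu,\nu]$, where $\mu:=\eta^{2D}/(4B)$ and $\nu:=4B$.

Since $\operatorname{pol}(A^{-1})=V^\dagger$, the direct sum in the statement is $\operatorname{pol}(\Delta)$. Let $K$ and $K'$ be the Hermitian matrices formed from $\Delta$ and $Q$ as in (5). Then $K'=YKY^\dagger$, where $Y:=(I+F)\oplus(I+F'^\dagger)$. Hence
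$$K-K'=K'\big((Y^\dagger)^{-1}-I\big)+(I-Y)K,$$
with $\|Y-I\|\le\eta B$ and $\|Y^{-1}-I\|\le2\eta B$. The resolvent identity gives, for real $y$,
$$\big\|(K'-iy)^{-1}-(K-iy)^{-1}\big\|\le3\eta B\,\min\{1,\nu/|y|\}\,\min\{1/\mu,1/|y|\}.$$
Now use $\operatorname{sgn}(x)=\pi^{-1}\,\mathrm{p.v.}\!\int_{\mathbb R}(x-iy)^{-1}dy$ together with (5). This yields
$$\|\operatorname{pol}(Q)-\operatorname{pol}(\Delta)\|\le\frac{6\eta B}{\pi}\Big(2+\ln\frac\nu\mu\Big).$$
Put $z:=BD/\delta\ge4$. Then $2+\ln(\nu/\mu)=2+\ln(16B^2)+8D\ln z\le13D\ln z$. The error is consequently at most $26\,\delta z^{-3}\ln z\le\delta$. ∎

### 2. Programs

A *field* is a 1-local operator. A *library* is a 2-local operator $G$. Neither has to be Hermitian. Given $G$, an *entry* is an operator $L+\gamma G$, where $L$ is a field and $\gamma\in\mathbb C$.

A *program of length $m$* consists of matrices $A_1,\dots,A_m$ of entries and invertible fields $q_1,\dots,q_m$, called denominators. The matrix $A_t$ has size $w_t\times w_{t-1}$, with $w_0=w_m=1$. The *width* is $\max_tw_t$, and the *value* is
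$$A:=\hat A_m\cdots\hat A_1,\qquad\hat A_t:=q_t^{-1}A_t.$$
Denominators equal $I$ unless stated otherwise. Other denominators are needed only for Corollary 2.

For $\Gamma\ge\max\{2,m\}$, the program is *$\Gamma$-bounded* if $A$ is invertible and $\Gamma$ bounds the norms of the following:

- the library $G$, and each $L$ and $\gamma$ that occurs;
- each $q_t^{\pm1}$;
- each partial product $\hat A_j\cdots\hat A_i$;
- the inverse $A^{-1}$.

We use three facts about programs with a common library and trivial denominators.

*Products.* Concatenation multiplies values, adds lengths, and takes the maximum of the widths.

*Sums.* Any number of programs of width at most $w$ can be summed in width $w+2$, with their lengths adding. Keep the input in one extra coordinate and a running total in another. Run the summands in turn, letting the first matrix of each read the input and its last matrix add to the total. The initialization and the final readout are absorbed into the first and last matrices.

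*Shifts.* On $\ell$ qubits, the shift $S^j|t\rangle:=|t+j\bmod2^\ell\rangle$ has a program of width two and length $\ell$. Its $i$th matrix is indexed by the incoming and outgoing carry bits, and the entries of that matrix act on qubit $i$. The first carry is zero and the last is summed over. Setting the last carry to zero instead, with $j=1$, gives the noncyclic shift $S_+$.

### 3. From a program to a matrix

**Lemma 2.** *Consider a $\Gamma$-bounded program of width at most nine, length $m$, and value $A$. Let $\delta\in(0,1/2]$, and let $M=2^\ell$ be the least power of two with $M\ge10m/\delta$. There is an $M\times M$ matrix $Q$ of entries, with the same library, such that:*

1. *$Q$ has at most 20 nonzero diagonals, and its entries satisfy $\|L\|,|\gamma|\le\Gamma$.*
2. *$\|Q^{\pm1}\|\le(\Gamma/\delta)^{O(M)}$.*
3. *$\operatorname{pol}(Q)$ is within $\delta$ of a direct sum of one block on at most $\delta M$ indices and, at each remaining index, a block equal to $\operatorname{pol}(A)$ or $\operatorname{pol}(A)^\dagger$.*

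*Proof.* Let $\Lambda$ be block lower bidiagonal, with block sizes $w_0,\dots,w_m$. Its diagonal blocks are $q_0:=I,q_1,\dots,q_m$, each times an identity matrix, and its $(t,t-1)$ block is $-A_t$. The size of $\Lambda$ is at most $10m\le\delta M$.

For $j\ge i$, the $(j,i)$ block of $\Lambda^{-1}$ is $\hat A_j\cdots\hat A_{i+1}q_i^{-1}$. Hence $\|\Lambda^{\pm1}\|\le\Gamma^{O(1)}$, and the $(m,0)$ block of $\Lambda^{-1}$ is $A$.

Apply Lemma 1, with $v$ the inclusion of block $0$ and $u$ the projection onto block $m$. Choose $D$ so that the total size is $M$. Since $D\le M\le20\Gamma/\delta$, this gives claims 2 and 3.

The matrix $\Lambda$ occupies the main diagonal and at most 17 diagonals below it. The chain adds only the first superdiagonal and the diagonal containing $-\eta v$. This proves claim 1. ∎

We regard the index of $Q$ as a clock of $\ell$ qubits. The remaining indices in claim 3 are its *good values*.

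### 4. From a matrix to a much shorter program

**Lemma 3.** *Let $Q$ be as in Lemma 2. After adjoining at most $20M$ qubits, $Q\otimes I$ is exactly the value of a program of width at most nine and length $O(\ell^4)$, with a new library. This program is $\Gamma'$-bounded, where*
$$\ln\Gamma'=O\big(M\ln(\Gamma/\delta)\big). \tag{9}$$

*Proof.* With $j$ ranging over at most 20 values, write
$$Q=\sum_jS^j\sum_{t=0}^{M-1}|t\rangle\langle t|\otimes(L_{j,t}+\gamma_{j,t}G).$$
Adjoin one tag qubit for each pair $(j,t)$, and define
$$G':=G+\sum_{j,t}L_{j,t}X_{j,t}.$$
This operator is 2-local, and it is the new library. With $Z_{\rm tag}:=\sum_{j,t}Z_{j,t}$, the old library is
$$G=G'-\tfrac14[Z_{\rm tag},[Z_{\rm tag},G']]. \tag{10}$$

Let $Z_1,\dots,Z_\ell$ act on the clock, and let $t_1,\dots,t_\ell$ be the bits of $t$. Define
$$\Omega_j:=\frac{\ell+2}4\sum_tZ_{j,t}+\frac14\sum_{i=1}^\ell Z_i\sum_t(-1)^{t_i}Z_{j,t}.$$
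When the clock has value $t'$, this operator equals $\frac12\sum_t\omega(t,t')Z_{j,t}$. Here $\omega(t,t')$ is one plus the number of positions at which $t$ and $t'$ agree. It lies in $\{1,\dots,\ell+1\}$, and it equals $\ell+1$ exactly when $t=t'$.

Write $\operatorname{ad}_j:=[\Omega_j,\cdot\,]$, and let $N$ be any operator acting on neither the clock nor the new tags. At clock value $t'$,
$$\operatorname{ad}_j^2(NX_{j,t})=\omega(t,t')^2\,NX_{j,t}.$$
Also, $\operatorname{ad}_j$ annihilates $N$, and it annihilates $NX_{j',t}$ for $j'\ne j$. Define
$$\operatorname{Sel}_j:=\prod_{i=0}^{\ell}\frac{\operatorname{ad}_j^2-i^2}{(\ell+1)^2-i^2}.$$
This map sends $NX_{j,t}$ to $|t\rangle\langle t|\otimes NX_{j,t}$. It too annihilates $N$ and $NX_{j',t}$ for $j'\ne j$. Since $X_{j,t}^2=I$, we obtain the identity
$$Q\otimes I=\sum_jS^j\Big[\operatorname{Sel}_j(G')+\operatorname{Sel}_j\Big(\sum_t\gamma_{j,t}X_{j,t}\Big)G\Big]\operatorname{Sel}_j\Big(\sum_tX_{j,t}\Big). \tag{11}$$

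Each argument $Y$ of $\operatorname{Sel}_j$ in (11) is a single entry for the library $G'$. The operator $\Omega_j$ is a sum of products of fields, and so it has a program of width three and length $2\ell+1$. Expanding the commutators expresses $\operatorname{Sel}_j(Y)$ as a linear combination of the $O(\ell^2)$ products $\Omega_j^bY\Omega_j^c$ with $b+c\le2\ell+2$. Thus $\operatorname{Sel}_j(Y)$ has width five and length $O(\ell^4)$.

By (10), $G$ has width three and constant length. The bracket in (11) therefore has width seven. The whole sum has width nine and length $O(\ell^4)$.

The coefficients in the expansion of $\operatorname{Sel}_j$ have modulus $2^{O(\ell^2)}$. All fields used, and $G'$, have norm $(M\Gamma)^{O(1)}$ before these coefficients are absorbed. So each matrix of the program has norm $(M\Gamma)^{O(\ell)}$, and each partial product has norm $(M\Gamma)^{O(\ell^5)}$. Since $\ell^5=O(M)$ and $M\le20\Gamma/\delta$, these bounds and claim 2 of Lemma 2 give (9). ∎

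### 5. The iteration

**Lemma 4.** *Let $\varepsilon\in(0,1/2]$, and let $O$ be a reflection. Suppose that a $\Gamma$-bounded program of width at most nine and length $m\ge2$ has value $A$, with $\|\operatorname{pol}(A)-O\|\le\varepsilon/4$. Then (2) holds for some $O(\log(1/\varepsilon))$-local $H$ with $\|H\|=1$ and some projector $E$ on the ancillas with $\tau(E)\ge1-\varepsilon$. There are at most $m\operatorname{poly}(\log m,1/\varepsilon)$ ancillas, and*
$$\ln(1/T_0)\le m\operatorname{poly}(\log m,1/\varepsilon)\ln\Gamma .$$

*Proof.* *Construction.* Start with the given program, so that $m_0=m$ and $\Gamma_0=\Gamma$. In round $i$, apply Lemma 2 with
$$\delta_i:=\frac{\varepsilon}{4\log_2m_i}.$$
This gives a matrix $Q_i$ of size $M_i=2^{\ell_i}\le80\,m_i\log_2(m_i)/\varepsilon$.

Let $c\ge80$ be a large absolute constant. If $m_i\le c/\varepsilon$, stop and set $r:=i$. Otherwise $M_i\le m_i^3$, and Lemma 3 gives a program for $Q_i\otimes I$ of length $m_{i+1}=O(\log^4m_i)$, with $m_{i+1}\ge2$. For $c$ large enough, $m_{i+1}\le\sqrt{m_i}$.

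The process therefore stops. Since $\log_2m_i$ at least halves in each round and $\log_2m_r\ge1$,
$$\sum_{i=0}^r\delta_i\le\varepsilon/2. \tag{12}$$

*Accuracy.* Let $E_i$ project onto the states in which clocks $0,\dots,i$ all have good values. We suppress identity factors. If $V$ is unitary and a projector $E'$ commutes with $O$, then
$$(V^\dagger-O)E'=-V^\dagger(V-O)E'O. \tag{13}$$
So $V$ and $V^\dagger$ have the same error on $E'$. Claim 3 of Lemma 2 and induction now give
$$\|(\operatorname{pol}(Q_i)-O)E_i\|\le\varepsilon/4+\delta_0+\dots+\delta_i .$$
Take $E:=E_r$. By (12), the final error is at most $3\varepsilon/4$, and $\tau(E)\ge1-\varepsilon/2$.

Let $H$ be the operator
$$\big(|0\rangle\langle1|\otimes Q_r+|1\rangle\langle0|\otimes Q_r^\dagger\big)/\|Q_r\|,$$
conjugated by a Hadamard gate on the control qubit. By (5) and (13),
$$\|(\operatorname{sgn}(H)-Z\otimes O)E\|\le3\varepsilon/4.$$
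Put $\kappa:=\|Q_r\|\|Q_r^{-1}\|$ and $T_0:=1/(\kappa\ln(8/\varepsilon))$. Every eigenvalue of $H$ has modulus at least $1/\kappa$. Since $1-\tanh x\le2e^{-2x}$ for $x\ge0$, we have $\|g_T(H)-\operatorname{sgn}(H)\|\le\varepsilon/4$ for $T\le T_0$. This proves (2).

*Locality.* Each term of $H$ acts on the control qubit, the last clock, and at most two other qubits. Since $m_r\le c/\varepsilon$, we have $k\le\ell_r+3=O(\log(1/\varepsilon))$.

*Resources.* By (9) and claim 2 of Lemma 2,
$$\ln\kappa\le\ln\Gamma\,\prod_{i=0}^rO\big(M_i\ln(1/\delta_i)\big).$$
The factor with $i=0$ is $m\operatorname{poly}(\log m,1/\varepsilon)$. If $r\ge1$, the factor with $i=r$ is $\operatorname{poly}(1/\varepsilon)$. Each intermediate factor is $m_i^{O(1)}$. Their product is polylogarithmic in $m$, because $\prod_{i\ge1}m_i\le m_1^2=O(\log^8m)$. This proves the bound on $T_0$. The same estimates bound the number of ancillas, which is at most $\sum_i(\ell_i+20M_i)$. ∎

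### 6. Completion of the proof

A single-qubit gate is a field. A CNOT gate is the product of the row $(|0\rangle\langle0|_1,\ |1\rangle\langle1|_1)$ and the column $(I,\ X_2)^{\mathsf T}$. So $U$ has a program with library zero, width at most two, and length between $s$ and $2s$. Its partial products have norm at most $\sqrt2$.

Put $\Lambda:=\langle0^a|U|0^a\rangle$. Its singular values are within $\varepsilon/16$ of one, and so $\|\operatorname{pol}(\Lambda)-O\|\le\varepsilon/8$. If $a=0$, apply Lemma 4 to $U$ with $\Gamma=O(s)$.

If $a\ge1$, apply Lemma 1 to $\Lambda$ with $u=v=I$, $B=2$, $D=2^a-1$, and $\delta=\varepsilon/8$. Identify the sites of the chain with the basis states of the workspace. The resulting operator satisfies $\|\operatorname{pol}(Q)-O\otimes I\|\le\varepsilon/4$, and
$$Q=\Pi U\Pi+\eta S_+W-\eta WS_+^\dagger,$$
where
$$\Pi:=|0^a\rangle\langle0^a|,\qquad W:=\sum_t\eta^{2t}|t\rangle\langle t|=\bigotimes_{i=0}^{a-1}\operatorname{diag}\big(1,\eta^{2^{i+1}}\big).$$
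Both $\Pi$ and $W$ are products of $a$ fields. Hence $Q$ has a program of width at most four and length $O(s+a)$, whose partial products have norm $2^{O(a)}$. By the bound on $Q^{-1}$ in Lemma 1, this program is $\Gamma$-bounded with
$$\ln\Gamma=O\big(2^a(a+\ln(1/\varepsilon))+\ln s\big).$$
Apply Lemma 4 to the reflection $O\otimes I$, and count the workspace among the ancillas. Absorbing polynomial factors in $a$ into a second factor of $2^a$ gives the stated bound on $T_0$. ∎

## Appendix B: Derivations for the converse bounds and their consequences

### 1. Proof of Theorem 2 (logarithmic bound)

Let $H$ act on $n$ qubits. Regard the operators on these qubits as a Hilbert space of dimension $4^n$, with the Pauli strings as an orthonormal basis. Let $\mathcal L_A$ denote left multiplication by $A$. Then $\mathcal L_H$ is Hermitian with norm at most one. With $f:=g_T(H)$, we have $\mathcal L_f=g_T(\mathcal L_H)$.

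For $0\le r<n$, let $\Pi_r$ project onto the strings of weight at most $r$. We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ for the unnormalized trace and Hilbert–Schmidt norms of maps on this space. A commutator $[Y,\Pi_r]$ consists of the two off-diagonal blocks of $Y$, up to a sign, and so its operator norm is at most $\|Y\|$.

*Step 1: ranks.* Put $\varrho_r:=\operatorname{rank}[\mathcal L_H,\Pi_r]$. The block $(I-\Pi_r)\mathcal L_H\Pi_r$ vanishes on every string whose weight is outside $(r-k,r]$. The other block is its adjoint. Each string belongs to at most $k$ of these intervals, and so
$$\sum_r\varrho_r\le2k\,4^n. \tag{14}$$

*Step 2: resolvents.* For real $\omega\ne0$, put $\mathcal R:=(\mathcal L_H-i\omega)^{-1}$. Then
$$[\mathcal R,\Pi_r]=-\mathcal R[\mathcal L_H,\Pi_r]\mathcal R .$$
This commutator has rank $\varrho_r$ and norm at most $\min\{|\omega|^{-1},\omega^{-2}\}$.

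With $\omega_j:=(j-\frac12)\pi T$, the Matsubara expansion is
$$g_T(x)=T\sum_{j\ge1}\Big(\frac1{x-i\omega_j}+\frac1{x+i\omega_j}\Big).$$
Therefore
$$\|[\mathcal L_f,\Pi_r]\|_{\rm tr}\le\frac{2\varrho_r}\pi\sum_{j\ge1}\min\Big\{\frac1{j-\frac12},\ \frac1{\pi T(j-\frac12)^2}\Big\}.$$
Put $J:=\lceil1/(\pi T)\rceil$. The first $J$ terms sum to at most $2+\ln J$. The others sum to at most $1/(\pi TJ)\le1$. The series is thus at most $\lambda_T$, and (14) gives
$$\Sigma:=4^{-n}\sum_r\|[\mathcal L_f,\Pi_r]\|_{\rm tr}\le\frac{4k\lambda_T}\pi. \tag{15}$$

*Step 3: Pauli coefficients.* For strings $P$ and $P'$,
$$[\mathcal L_P,\Pi_r]P'=\big(\mathbf 1_{|P'|\le r}-\mathbf 1_{|PP'|\le r}\big)PP'.$$
For fixed $r$, these commutators are Hilbert–Schmidt orthogonal as $P$ varies. With $P'$ uniformly random,
$$\mu_P:=4^{-n}\sum_r\|[\mathcal L_P,\Pi_r]\|_{\rm HS}^2=\mathbb E\,\big||PP'|-|P'|\big|.$$
Each of the $w:=|P|$ sites in the support of $P$ independently changes the weight by $+1$, $-1$, or $0$, with probabilities $\frac14$, $\frac14$, and $\frac12$. The total change is distributed as half of a sum of $2w$ independent signs. Hence
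$$\mu_P=w\binom{2w}w4^{-w}\ge\frac{\sqrt w}2 .$$

Both $[\mathcal L_f,\Pi_r]$ and $[\mathcal L_P,\Pi_r]$ have norm at most one. Orthogonality therefore gives
$$\sum_P\mu_Pf_P^2=4^{-n}\sum_r\|[\mathcal L_f,\Pi_r]\|_{\rm HS}^2\le\Sigma$$
and
$$\mu_P|f_P|=4^{-n}\Big|\sum_r\operatorname{Tr}\big([\mathcal L_P,\Pi_r]^\dagger[\mathcal L_f,\Pi_r]\big)\Big|\le\Sigma .$$
Both claims now follow from (15), since $8/\pi<3$. ∎

### 2. Proof of Proposition 1 (optimality of the locality)

Put $f:=g_T(H)$. We have $H\ne0$ because $\delta<1$. Since $\tau(fP)\le\tau(|f|)$,
$$\|I-|f|\|_2\le\|f-P\|_2\le\delta.$$
Using $Hf=|H||f|$ and $\tau(HP)=0$, we obtain
$$\tau(|H|)=\tau\big(H(f-P)\big)+\tau\big(|H|(I-|f|)\big)\le2\delta\|H\|_2 .$$

The hypercontractive inequality of Montanaro and Osborne [23] states that $\tau(H^4)^{1/4}\le3^{k/2}\|H\|_2$ for Hermitian $k$-local $H$. Hölder's inequality gives $\tau(H^2)\le\tau(|H|)^{2/3}\tau(H^4)^{1/3}$. Together they imply $\|H\|_2\le3^k\tau(|H|)$, and the claim follows. ∎

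### 3. Proof of Corollary 2 (parity)

For the converse, let $P:=Z^{\otimes(n+1)}\otimes I$. Equation (8) implies $f_P\ge1-\sqrt\varepsilon>0.29$. The second bound in (6) then gives $\lambda_T\ge\sqrt n/(11k)$.

For the construction, put $\varepsilon':=\varepsilon/11$. The Hamming weight $N:=\sum_i|1\rangle\langle1|_i$ is a field. Let $\mathcal W$ be the set of odd integers $j$ with $|j-n/2|\le\sqrt{n/\varepsilon'}$. Its size $m$ satisfies $2\le m=O(\sqrt{n/\varepsilon})$.

Let $O$ be the reflection that equals $-1$ exactly when $N\in\mathcal W$. Chebyshev's inequality gives $\|O-Z^{\otimes n}\|_2^2\le\varepsilon'$. Put $\xi:=\varepsilon'/(8m)$ and
$$A:=\prod_{j\in\mathcal W}(N-j-i\xi)^{-1}(N-j+i\xi).$$
Each factor is unitary. It equals $-1$ when $N=j$, and it is within $2\xi$ of one otherwise. Hence $\operatorname{pol}(A)=A$ and $\|A-O\|\le\varepsilon'/4$.

This product is a program of width one and length $m$, and it is $\operatorname{poly}(n/\varepsilon)$-bounded. Apply Lemma 4 with error parameter $\varepsilon'$. The resource bounds follow, and by (3) the left side of (8) is at most $(\sqrt5+1)^2\varepsilon'\le\varepsilon$. ∎

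### 4. Proof of Theorem 3 (classical learning)

Fix $H$, put $f:=g_T(H)$, and let $f_{\le d}$ be its truncation to strings of weight at most $d$. The coefficient vector of $f_{\le d}$ lies in the unit ball. By (1) and (7), the error $e:=\operatorname{Tr}[(f_{\le d}-f)\rho]$ satisfies $\mathbb E[e^2]\le\alpha^2/100$. Since $|\operatorname{Tr}[f\rho]-y|\le2$, truncation increases the squared loss by at most
$$4\,\mathbb E|e|+\mathbb E[e^2]\le\alpha/2.$$

Given $(\rho,y)$, the vectors $x$ and $x'$ are independent unbiased estimates of $(\operatorname{Tr}[P\rho])_{|P|\le d}$. Both have norm at most $R$, since there are at most $(4n)^d$ such strings. Thus $2(\theta\cdot x-y)x'$ is an unbiased estimate of the gradient of the squared loss, which is convex in $\theta$. On the unit ball, this estimate has norm at most $4R^2$.

We now use the standard guarantee for projected stochastic gradient descent [24, Ch. 14]. For a convex function on the unit ball, with unbiased gradients bounded by $b$, starting point zero, and step size $1/(b\sqrt J)$, the average iterate has expected excess loss at most $b/\sqrt J$. Here $b=4R^2$, so the excess is at most $\alpha/2$.

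Adding the two errors and taking the infimum over $H$ proves the bound. Since $d\ge\alpha^{-4}$, both $J$ and the cost of each step are $(2n)^{O(d)}$. ∎
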